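\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\setlist[enumerate]{nosep,label=\textnormal{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\gi}{\gamma_{\textnormal{inc}}}
\newcommand{\gd}{\gamma_{\textnormal{dec}}}
\newcommand{\Flow}{F_{\textnormal{low}}}
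\newcommand{\ep}{\epsilon}

\title{\bfseries Sharp trust-region complexity for nonsmooth optimization with arbitrary model Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the standard trust-region method for minimizing a smooth nonconvex function plus a convex regularizer. Its theory for unbounded model Hessians rests on the running maximum of their norms. We replace this with a worst-case complexity bound that follows an arbitrary sequence of norms and needs only a uniformly continuous gradient. For the usual rule of doubling or halving the radius, the bound is tight up to constants for every sequence, and it gives a necessary and sufficient condition for guaranteed convergence. In particular, the known rates persist when any fraction below one half of the model Hessians is arbitrarily large, and one half is best possible. We also obtain a tight bound, for all scaling factors, when the norms are indexed by successful iterations.
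\end{abstract}

\section{Introduction}

This paper concerns the number of iterations that a trust-region method needs on the problem
\begin{align}
\min_{x\in\RR^d} F(x):=f(x)+h(x), \label{eq_problem}
\end{align}
where $f$ is continuously differentiable and $h:\RR^d\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. At iteration $k$ the method replaces $f$ by a quadratic with Hessian $H_k$. These matrices may come from quasi-Newton updates or from sampling, and need not be bounded.

Our starting point is the main theorem of Dao, Phan and Roberts \cite[Theorem 3.14]{DPR}. They assume that $\nabla f$ is Lipschitz continuous and that
\begin{align}
\max_{j\le k}\|H_j\|\le\mu(1+k^t)\quad\text{for all }k, \label{eq_old}
\end{align}
and they show that an $\ep$-stationary point is found within $O(\ep^{-2/(1-t)})$ iterations if $t\in[0,1)$, and within $\exp(O(\ep^{-2}))$ iterations if $t=1$. In such an analysis, one large matrix weakens the estimate at every later iteration. We show that the algorithm is much less sensitive than this, and we identify the quantity that does govern its complexity.

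\subsection{Existing Works}

The classical condition for convergence with unbounded model Hessians is
\begin{align}
\sum_{k=0}^\infty\frac1{1+\max_{j\le k}\|H_j\|}=\infty. \label{eq_powell}
\end{align}
It is due to Powell \cite{Pow84} for $h\equiv0$, to Toint \cite{Toi88} for convex constraints, and to Baraldi and Kouri \cite{BK} for \eqref{eq_problem}. It is also the hypothesis in the analyses of general radius updates by Grapiglia, Yuan and Yuan \cite{GYY} and, recently, Rieussec and Bastin \cite{RB}.

Complexity bounds came later. Leconte and Orban \cite{LO} obtained the sharp order $\ep^{-2/(1-t)}$ when the norms grow like a power $t<1$ of the number of successful iterations. For smooth problems, Diouane, Habiboullah and Orban \cite{DHO} treated powers $t\in[0,1]$ of both the iteration count and the number of successful iterations, with sharpness examples and results for convex objectives. The theorem of \cite{DPR} carries their nonconvex bound over to \eqref{eq_problem}. In a different direction, \cite{DHKO} lets the curvature of the objective and of the model grow with $\|\nabla f(x_k)\|$. For H\"older continuous gradients with exponent $\nu$, the order $\ep^{-(1+\nu)/\nu}$ is known for regularization methods with bounded model Hessians \cite{CGT17}.

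Our proof uses an idea from the analysis of probabilistic models by Cartis and Scheinberg \cite{CS} and Gratton, Royer, Vicente and Zhang \cite{GRVZ}. Those works count good and bad iterations on either side of one fixed stepsize, a bad iteration being one with an inaccurate model. We make such a count at every level of Hessian norm and integrate over the levels. A min--max formula then shows that the integral is attained, up to constants, by a single run of the algorithm.

\subsection{Contributions}

We leave the algorithm and the decrease condition of \cite{DPR} unchanged. Let $\gi>1>\gd>0$ be the radius scaling factors, and put
\begin{align}
u:=\log\gi,\qquad v:=\log\frac1\gd,\qquad \theta:=\frac{\min\{u,v\}}{u+v},\qquad\bar\theta:=\frac v{u+v}. \label{eq_theta}
\end{align}
Thus $\theta=\bar\theta$ exactly when $\gi\gd\ge1$, and both equal $1/2$ for the usual factors $2$ and $1/2$. Call $J\subseteq\NN$ \emph{$\theta$-dense} if, for every $n$, it contains at least $\theta n$ of the first $n$ indices. Let $k_\ep$ be the first $\ep$-stationary iteration and $D$ the initial objective gap. We make three contributions.

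First, for any bounds $\|H_k\|\le b_k$, Theorem~\ref{thm_main} shows that
\begin{align}
\min_{J\ \theta\text{-dense}}\ \sum_{k\in J,\ k<k_\ep}\frac1{L_\ep+b_k}\ \le\ c_1D\ep^{-2}+O(\log(1/\ep)). \label{eq_intro}
\end{align}
Here $c_1$ depends only on the algorithm parameters, and $L_\ep$ is a substitute for the Lipschitz constant that exists whenever $\nabla f$ is uniformly continuous. This improves \cite[Theorem 3.14]{DPR} in the following ways.
\begin{itemize}[nosep]
\item The same rates hold if $\|H_k\|\le\mu(1+k^t)$ fails, by any amount, on a fraction $q<\theta$ of the iterations. Even \eqref{eq_powell} may then be false.
\item Smoothness and Hessian growth enter additively. For a Lipschitz constant $L\ge1$ and $\mu\ge1$, the order $(L\mu D\ep^{-2})^{1/(1-t)}$ in \cite{DPR} becomes $LD\ep^{-2}+(\mu D\ep^{-2})^{1/(1-t)}$. For $t=1$, the factor $L$ leaves the exponent.
\item The same rates hold for H\"older continuous gradients whenever $\nu\ge(1-t)/(1+t)$.
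\end{itemize}

Second, we prove matching lower bounds. If $\gi\gd\ge1$, then \eqref{eq_intro} is tight up to the value of $c_1$ for \emph{every} sequence $(b_k)$, and convergence is guaranteed if and only if
\begin{align}
\sum_{k\in J}\frac1{1+b_k}=\infty\quad\text{for every $\theta$-dense set }J. \label{eq_new}
\end{align}
If $\gi\gd<1$, we prove tightness for nondecreasing sequences and optimality of the threshold $\theta$, but we do not claim tightness for every sequence.

Third, we consider bounds indexed by successful iterations, as in \cite{LO,DHO}. Here the running maximum is replaced by a maximum that discounts past norms geometrically. The resulting bound (Theorem~\ref{thm_succ}) is tight for every sequence and all scaling factors.

\subsection{Organization and Notation}

Section~\ref{sec_prelim} collects facts on smoothness and dense sets. Section~\ref{sec_wcc} states the algorithm and proves the upper bounds, and Section~\ref{sec_lower} proves the lower bounds.

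Norms are Euclidean for vectors and spectral for matrices. We write $\NN=\{0,1,\dots\}$, $[n]=\{0,\dots,n-1\}$, $[\infty]=\NN$ and $\xi_+=\max\{\xi,0\}$, and we take $0^0=1$.

\section{Preliminaries}\label{sec_prelim}

Fix $\gamma_{\max}>0$. As in \cite{DPR}, stationarity is measured by
\[
\pi(x):=\frac1{\gamma_{\max}}\left\|\prox_{\gamma_{\max}h}(x-\gamma_{\max}\nabla f(x))-x\right\|,
\]
where $\prox_{\gamma h}(x)$ is the minimizer of $h(z)+\|z-x\|^2/(2\gamma)$ over $z$. We have $\pi(x)=0$ if and only if $0\in\nabla f(x)+\partial h(x)$. If $h\equiv0$, then $\pi(x)=\|\nabla f(x)\|$.

The following way of handling non-Lipschitz gradients is familiar from universal gradient methods \cite{Nes15}.

\begin{proposition}\label{p_smooth}
Let $\nabla f$ be uniformly continuous and $\delta>0$. Then there is $L\ge1$ such that, for all $x,p\in\RR^d$,
\begin{align}
f(x+p)\le f(x)+\nabla f(x)^\top p+\tfrac12L\|p\|^2+\delta\|p\|. \label{eq_smooth}
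\end{align}
If $\nabla f$ is $(M,\nu)$-H\"older, meaning $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu$ with $M>0$ and $\nu\in(0,1]$, we may take $L=\max\{1,M^{1/\nu}\delta^{1-1/\nu}\}$.
\end{proposition}
\begin{proof}
Choose $r\in(0,\delta]$ such that $\|x-y\|\le r$ implies $\|\nabla f(x)-\nabla f(y)\|\le\delta$. In the H\"older case take $r=\min\{\delta,(\delta/M)^{1/\nu}\}$. For arbitrary $x,y$, cutting the segment between them into $\lceil\|x-y\|/r\rceil$ equal pieces gives $\|\nabla f(x)-\nabla f(y)\|\le(\delta/r)\|x-y\|+\delta$. Integration gives \eqref{eq_smooth} with $L=\delta/r$.
\end{proof}

In the rest of this section $\theta$ may be any number in $(0,1)$. Recall that $J\subseteq\NN$ is $\theta$-dense if $|J\cap[n]|\ge\theta n$ for all $n\in\NN$, that is, if its Schnirelmann density is at least $\theta$. For positive weights $w=(w_k)_{k\in\NN}$ and $K\in\NN\cup\{\infty\}$, define
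\[
\Phi^\theta_K(w):=\inf\Big\{\sum_{k\in J\cap[K]}w_k:\ J\text{ is $\theta$-dense}\Big\}.
\]
This quantity is nondecreasing in $K$ and in $w$, and positively homogeneous in $w$. For finite $K$ and $s>0$, let
\begin{align}
N_K(s):=\max_{0\le n\le K}\Big(\lceil\theta n\rceil-|\{k\in[n]:w_k\le s\}|\Big)\ge0. \label{eq_N}
\end{align}
The next formula links our upper and lower bounds. Its proof is a greedy argument of the kind used for minimum-weight bases of matroids.

\begin{proposition}\label{p_minmax}
The infimum defining $\Phi_K^\theta(w)$ is attained. Moreover,
\[
\Phi^\theta_K(w)=\int_0^\infty N_K(s)\,ds\quad\text{for }K\in\NN,\qquad\text{and}\qquad\Phi^\theta_\infty(w)=\sup_{K\in\NN}\Phi^\theta_K(w).
\]
\end{proposition}
\begin{proof}
Every finite set $I$ satisfies $\sum_{k\in I}w_k=\int_0^\infty|\{k\in I:w_k>s\}|\,ds$. A $\theta$-dense set $J$ has at least $\lceil\theta n\rceil$ elements in $[n]$, so at least $N_K(s)$ elements of $J\cap[K]$ have weight above $s$. Hence $\Phi_K^\theta(w)\ge\int_0^\infty N_K(s)\,ds$.

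For the converse, we build nested sets $J_n\subseteq[n]$ with $|J_n|=\lceil\theta n\rceil$. Start with $J_0=\varnothing$. If $\lceil\theta n\rceil=\lceil\theta(n-1)\rceil$, let $J_n=J_{n-1}$. Otherwise add to $J_{n-1}$ an index of least weight in $[n]\setminus J_{n-1}$.

Fix $s>0$ and suppose that $J_K$ has an element of weight above $s$. Let $n\le K$ be the last stage at which such an element was added. By the choice made at that stage, $J_n$ contains every $k\in[n]$ with $w_k\le s$. Therefore
\[
|\{k\in J_K:w_k>s\}|=\lceil\theta n\rceil-|\{k\in[n]:w_k\le s\}|\le N_K(s).
\]
If $J_K$ has no such element, the left side is zero and is again at most $N_K(s)$. Since $J_K\cup\{K,K+1,\dots\}$ is $\theta$-dense, integration gives $\Phi_K^\theta(w)=\sum_{k\in J_K}w_k=\int_0^\infty N_K(s)\,ds$.

Finally, every $\theta$-dense set has total weight at least $\sup_K\Phi_K^\theta(w)$, and the $\theta$-dense set $\bigcup_KJ_K$ has exactly this weight.
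\end{proof}

In particular, $\Phi^\theta_K$ can be bounded below using running quantiles.

\begin{corollary}\label{c_quantile}
Let $w_k=1/(L+b_k)$ with $L>0$ and $b_k\ge0$. Let $0\le q<\theta$, $n_0\ge0$ and $0\le B_1\le B_2\le\cdots$. If $|\{k\in[n]:b_k>B_n\}|\le qn+n_0$ for all $n\ge1$, then
\[
\Phi_K^\theta(w)\ge(\theta-q)\sum_{n=1}^K\frac1{L+B_n}-\frac{n_0}L\qquad\text{for all }K\in\NN.
\]
\end{corollary}
\begin{proof}
For $0<s<1/L$, the integers $n\in\{1,\dots,K\}$ with $s<1/(L+B_n)$ form an initial segment, say of length $n(s)$. If $n(s)\ge1$, then $w_k\le s$ implies $b_k>B_{n(s)}$. Taking $n=n(s)$ in \eqref{eq_N} gives $N_K(s)\ge(\theta-q)n(s)-n_0$, which also holds if $n(s)=0$. Now integrate over $(0,1/L)$ and apply Proposition~\ref{p_minmax}.
\end{proof}

Taking $B_n=\max_{k<n}b_k$ and $q=n_0=0$ shows that \eqref{eq_powell} implies \eqref{eq_new} with $b_k=\|H_k\|$. It also shows that
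\begin{align}
\theta\sum_{k\in[K]}w_k\le\Phi_K^\theta(w)\le\sum_{k\in[K]}w_k\qquad\text{if $(b_k)$ is nondecreasing.} \label{eq_monotone}
\end{align}

\section{Trust-Region Algorithm and Worst-Case Complexity}\label{sec_wcc}

From now on $\theta$ and $\bar\theta$ are given by \eqref{eq_theta}. Our assumption on the problem is that of \cite{DPR}, with Lipschitz continuity relaxed.

\begin{assumption}\label{a_problem}
The function $f$ is differentiable and $\nabla f$ is uniformly continuous. The function $h$ is proper, lower semicontinuous and convex, and $F\ge\Flow$ for some $\Flow\in\RR$.
\end{assumption}

\subsection{Main Algorithm}

Given an iterate $x_k$ and a symmetric matrix $H_k$, the model of $F(x_k+p)$ is
\[
m_k(p):=f(x_k)+\nabla f(x_k)^\top p+\tfrac12p^\top H_kp+h(x_k+p).
\]
We write $\pi_k:=\pi(x_k)$ and $D:=F(x_0)-\Flow$. Algorithm~\ref{alg} is \cite[Algorithm 1]{DPR}, with no restriction on $H_k$.

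\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $x_0\in\dom h$, $\Delta_0>0$, $0<\gd<1<\gi$ and $\eta\in(0,1)$.
\For{$k=0,1,2,\dots$}
\State Stop if $\pi_k=0$. Otherwise choose a symmetric matrix $H_k$.
\State Find a step $p_k$ satisfying Assumption~\ref{a_step}.
\State Compute $\rho_k:=\big(F(x_k)-F(x_k+p_k)\big)/\big(m_k(0)-m_k(p_k)\big)$.
\If{$\rho_k\ge\eta$} \Comment{successful}
\State $x_{k+1}=x_k+p_k$ and $\Delta_{k+1}=\gi\Delta_k$.
\Else \Comment{unsuccessful}
\State $x_{k+1}=x_k$ and $\Delta_{k+1}=\gd\Delta_k$.
\EndIf
\EndFor
\end{algorithmic}
\caption{Trust-region method for \eqref{eq_problem}.}\label{alg}
\end{algorithm}

\begin{assumption}\label{a_step}
There is $\kappa_p>0$ such that every step satisfies $\|p_k\|\le\Delta_k$ and
\[
m_k(0)-m_k(p_k)\ge\kappa_p\pi_k\min\Big\{\Delta_k,\frac{\pi_k}{1+\|H_k\|}\Big\}.
\]
\end{assumption}

Subproblem solvers designed for this condition are given in \cite{BK,DPR}. By a \emph{run} we mean an execution of the algorithm with some choice of matrices and steps. Let $\mathcal S$ be its set of successful iterations and $\sigma(k):=|\mathcal S\cap[k]|$. The radius update gives
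\begin{align}
\log(\Delta_k/\Delta_0)=(u+v)\big(\sigma(k)-\bar\theta k\big). \label{eq_radius}
\end{align}

\subsection{Worst-Case Complexity}

Let $0<\ep\le\pi_0$. Let $k_\ep$ be the first $k$ with $\pi_k<\ep$, or $\infty$ if there is none. Define
\[
a:=\min\{1,\kappa_p(1-\eta)\},\qquad c_1:=\frac{\gi}{\gd\,\eta\,\kappa_p\,a},
\]
and let $L_\ep\ge1$ be the constant in Proposition~\ref{p_smooth} for $\delta=a\ep/2$. For $k<k_\ep$, set
\[
\bar\pi_k:=\min_{j\le k}\pi_j\ge\ep,\qquad r_k:=\frac{F(x_k)-F(x_{k+1})}{\bar\pi_k^2}\ge0.
\]
We begin with the usual criterion for success. Note that it involves only the current matrix.

\begin{lemma}\label{l_success}
Suppose Assumptions~\ref{a_problem} and \ref{a_step} hold. If $k<k_\ep$ and $\Delta_k\le a\bar\pi_k/(L_\ep+\|H_k\|)$, then $k\in\mathcal S$.
\end{lemma}
\begin{proof}
Since $a\le1\le L_\ep$, Assumption~\ref{a_step} gives $m_k(0)-m_k(p_k)\ge\kappa_p\bar\pi_k\Delta_k$. In particular $h(x_k+p_k)$ is finite, and it cancels in the model error. By \eqref{eq_smooth},
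\[
F(x_k+p_k)-m_k(p_k)\le\tfrac12(L_\ep+\|H_k\|)\Delta_k^2+\tfrac12a\ep\Delta_k\le a\bar\pi_k\Delta_k.
\]
As $m_k(0)=F(x_k)$, we get $1-\rho_k\le a/\kappa_p\le1-\eta$.
\end{proof}

Now let $(b_k)_{k\in\NN}$ be any nonnegative sequence such that $\|H_k\|\le b_k$ at every iteration performed, and put
\begin{align}
w_k:=\frac1{L_\ep+b_k}. \label{eq_w}
\end{align}
This is no restriction, since we may take $b_k=\|H_k\|$. The key step is to bound the function $N_K$ of \eqref{eq_N} for these weights. At a given level $s$, an iteration with $w_k>s$ either makes progress of order $s$ or moves the radius towards a target of order $s\bar\pi_k$. Any other iteration can move the radius away from the target by only a fixed factor, however large $H_k$ is.

\begin{lemma}\label{l_count}
Suppose Assumptions~\ref{a_problem} and \ref{a_step} hold. Then, for every finite $K\le k_\ep$ and every $s>0$,
\[
N_K(s)\le|\{k\in[K]:c_1r_k>s\}|+1+\frac1{u+v}\left(\left|\log\frac{\Delta_0}{\gd as\pi_0}\right|+\log\frac{\pi_0}\ep\right).
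\]
\end{lemma}
\begin{proof}
For $k\in[K]$ and $z\in\RR$, define
\[
z_k:=\log\frac{\Delta_k}{\gd as\bar\pi_k},\qquad z_k^+:=\log\frac{\Delta_{k+1}}{\gd as\bar\pi_k},\qquad V(z):=\theta\max\Big\{\frac zv,-\frac zu\Big\}.
\]
The function $V$ is nonnegative, vanishes at $0$, and has Lipschitz constant $\theta/\min\{u,v\}=1/(u+v)$. Since $z_k^+-z_k\in\{u,-v\}$, every $k\in[K]$ satisfies
\begin{align}
V(z_k^+)-V(z_k)\le\frac{\max\{u,v\}}{u+v}=1-\theta. \label{eq_any}
\end{align}
We claim that
\begin{align}
V(z_k^+)-V(z_k)=-\theta\qquad\text{if }w_k>s\text{ and }c_1r_k\le s. \label{eq_good}
\end{align}

Suppose first that such an iteration $k$ is unsuccessful. Lemma~\ref{l_success} gives $\Delta_k>a\bar\pi_kw_k>as\bar\pi_k$, that is, $z_k>v$. Both $z_k$ and $z_k^+=z_k-v$ are then positive, and \eqref{eq_good} follows.

Suppose next that it is successful. If $z_k>-u$, then $\Delta_k>(\gd/\gi)as\bar\pi_k$. We also have $\pi_k/(1+\|H_k\|)\ge\bar\pi_kw_k>s\bar\pi_k$. Assumption~\ref{a_step} would then give
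\[
F(x_k)-F(x_{k+1})>\eta\kappa_p\frac{\gd}{\gi}as\bar\pi_k^2=\frac{s\bar\pi_k^2}{c_1},
\]
contradicting $c_1r_k\le s$. Hence $z_k\le-u$. Both $z_k$ and $z_k^+=z_k+u$ are nonpositive, and \eqref{eq_good} follows again.

For $k+1<K$, we have $z_{k+1}-z_k^+=\log(\bar\pi_k/\bar\pi_{k+1})\ge0$, so
\begin{align}
V(z_{k+1})-V(z_k^+)\le\frac1{u+v}\log\frac{\bar\pi_k}{\bar\pi_{k+1}}. \label{eq_shift}
\end{align}
Let $1\le n\le K$. We sum \eqref{eq_any} or \eqref{eq_good} over $k\in[n]$, and \eqref{eq_shift} over $k\in[n-1]$. Using $\bar\pi_{n-1}\ge\ep$, we obtain
\[
0\le V(z_{n-1}^+)\le V(z_0)-\theta n+|\{k\in[n]:w_k\le s\}|+|\{k\in[n]:c_1r_k>s\}|+\frac{\log(\pi_0/\ep)}{u+v}.
\]
The result follows from $V(z_0)\le|z_0|/(u+v)$ and $\lceil\theta n\rceil\le\theta n+1$, since the term $n=0$ in \eqref{eq_N} is zero.
\end{proof}

Integrating over the levels gives our main result.

\begin{theorem}\label{thm_main}
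Suppose Assumptions~\ref{a_problem} and \ref{a_step} hold, $\|H_k\|\le b_k$ for all $k$, and $0<\ep\le\pi_0$. Then the weights \eqref{eq_w} satisfy
\begin{align}
\Phi^\theta_{k_\ep}(w)\ \le\ T_\ep:=c_1\sum_{k<k_\ep}r_k+\frac{R_\ep}{L_\ep}\ \le\ c_1D\ep^{-2}+\frac{R_\ep}{L_\ep}, \label{eq_main}
\end{align}
where
\[
R_\ep:=1+\frac1{u+v}\left(1+\left|\log\frac{\Delta_0L_\ep}{\gd a\pi_0}\right|+\log\frac{\pi_0}\ep\right),
\]
and $R_\ep/L_\ep=O(\log(1/\ep))$ as $\ep\to0$. In particular, if \eqref{eq_new} holds, then $k_\ep<\infty$ for every $\ep>0$, that is, $\inf_k\pi_k=0$.
\end{theorem}
\begin{proof}
Let $K\le k_\ep$ be finite. All weights are at most $1/L_\ep$, so $N_K(s)=0$ for $s\ge1/L_\ep$. We integrate Lemma~\ref{l_count} over $(0,1/L_\ep)$. Its first term contributes at most $c_1\sum_{k<K}r_k$. For the logarithmic term, any $A>0$ satisfies
\[
\int_0^{1/L_\ep}\Big|\log\frac As\Big|\,ds\le\int_0^{1/L_\ep}\Big(|\log(AL_\ep)|+\log\frac1{L_\ep s}\Big)ds=\frac{|\log(AL_\ep)|+1}{L_\ep}.
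\]
Proposition~\ref{p_minmax} now gives $\Phi^\theta_K(w)\le T_\ep$. Taking the supremum over finite $K\le k_\ep$ proves the first inequality in \eqref{eq_main}. The second follows from $\bar\pi_k\ge\ep$ by telescoping, and the estimate of $R_\ep/L_\ep$ follows from $0\le\log L_\ep\le L_\ep$.

Finally, $w_k\ge L_\ep^{-1}(1+b_k)^{-1}$. Thus \eqref{eq_new} implies $\Phi_\infty^\theta(w)=\infty$, which rules out $k_\ep=\infty$.
\end{proof}

\begin{remark}
The theorem extends to a common variant of the update. Let $\eta'\in[\eta,1)$ and $\Delta_{\max}\ge\max\{\Delta_0,\pi_0\}$. Set $\Delta_{k+1}=\min\{\gi\Delta_k,\Delta_{\max}\}$ if $\rho_k\ge\eta'$, and allow any $\Delta_{k+1}\in[\gd\Delta_k,\Delta_k]$ if $\eta\le\rho_k<\eta'$. Define $a$ with $\eta'$ in place of $\eta$. The proof of Lemma~\ref{l_count} needs the radius to grow only when $w_k>s$ and $z_k\le-u$. In that case $\gi\Delta_k\le a\bar\pi_kw_k\le\pi_0$, so $\rho_k\ge\eta'$ and the cap is inactive.
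\end{remark}

\subsection{Explicit Rates}

Condition \eqref{eq_old} is the case $q=n_0=0$ of the next result.

\begin{corollary}\label{c_rates}
Suppose Assumptions~\ref{a_problem} and \ref{a_step} hold. Let $\mu>0$, $t\in[0,1]$, $q\in[0,\theta)$ and $n_0\ge0$ satisfy
\begin{align}
|\{k\in[n]:\|H_k\|>\mu(1+k^t)\}|\le qn+n_0\qquad\text{for all }n. \label{eq_outliers}
\end{align}
For $0<\ep\le\pi_0$, put $\widehat T_\ep:=(T_\ep+n_0/L_\ep)/(\theta-q)$. Then
\[
k_\ep\le\begin{cases}\max\big\{2L_\ep\widehat T_\ep,\ (4\mu\widehat T_\ep)^{1/(1-t)}\big\},&t<1,\\[3pt]
\big(1+L_\ep/(2\mu)\big)\exp(2\mu\widehat T_\ep),&t=1.\end{cases}
\]
In particular, if $\nabla f$ is $(M,\nu)$-H\"older with $M\ge1$, then as $\ep\to0$,
\begin{align}
k_\ep=O\Big(M^{1/\nu}D\ep^{-(1+\nu)/\nu}+(\mu D\ep^{-2})^{1/(1-t)}\Big)\ \text{ if }t<1,\qquad\log k_\ep=O(\mu D\ep^{-2})\ \text{ if }t=1. \label{eq_rates}
\end{align}
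\end{corollary}
\begin{proof}
Take $b_k=\|H_k\|$, with $b_k=0$ after termination. Since $\mu(1+k^t)\le2\mu n^t$ for $k<n$, Corollary~\ref{c_quantile} applies with $B_n=2\mu n^t$. By Theorem~\ref{thm_main}, every finite $K\le k_\ep$ satisfies
\[
\sum_{n=1}^K\frac1{L_\ep+2\mu n^t}\le\widehat T_\ep.
\]
If $t<1$, this gives $K\le\widehat T_\ep(L_\ep+2\mu K^t)$, so $K\le2L_\ep\widehat T_\ep$ or $K\le4\mu\widehat T_\ep K^t$. If $t=1$, comparison with an integral shows that the sum is at least $\frac1{2\mu}\log\big(1+\frac{2\mu K}{L_\ep+2\mu}\big)$. In both cases the stated bound follows. For \eqref{eq_rates}, insert \eqref{eq_main} and the value of $L_\ep$ from Proposition~\ref{p_smooth}.
\end{proof}

Condition \eqref{eq_outliers} can be verified for random matrices without any moment bounds.

\begin{corollary}\label{c_random}
Let $(\mathcal F_k)$ be a filtration such that $H_k$ is $\mathcal F_{k+1}$-measurable, with $H_k=0$ after termination. Suppose that
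\[
\mathbb P\big(\|H_k\|>\mu(1+k^t)\mid\mathcal F_k\big)\le q_0<\theta\qquad\text{for all }k.
\]
Then, for $\delta\in(0,1)$, with probability at least $1-\delta$ condition \eqref{eq_outliers} holds with $q=(q_0+\theta)/2$ and $n_0=\log(1/\delta)/(4(\theta-q_0))$. If also Assumptions~\ref{a_problem} and \ref{a_step} hold, $\nabla f$ is Lipschitz continuous and $t=0$, then $k_\ep=O(\ep^{-2}+\log(1/\delta))$ on this event.
\end{corollary}
\begin{proof}
Let $I_k$ be the indicator of $\|H_k\|>\mu(1+k^t)$, and let $\omega:=8(q-q_0)=4(\theta-q_0)$. Hoeffding's lemma gives
\[
\mathbb E\big[e^{\omega(I_k-q)}\mid\mathcal F_k\big]\le e^{\omega(q_0-q)+\omega^2/8}=1.
\]
Hence $\exp(\omega\sum_{k<n}(I_k-q))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the probability that it ever exceeds $e^{\omega n_0}=1/\delta$ is at most $\delta$. The last claim follows from Corollary~\ref{c_rates}.
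\end{proof}

\begin{example}
Let $\nabla f$ be Lipschitz continuous, $\gi=2$ and $\gd=1/2$. In both of the following cases we get $k_\ep=O(\ep^{-2})$, although results based on \eqref{eq_powell} do not even give convergence.
\begin{enumerate}
\item Every third matrix is arbitrary and the others are uniformly bounded. Here \eqref{eq_outliers} holds with $t=0$, $q=1/3$ and $n_0=1$.
\item The norms are independent and $\mathbb P(\|H_k\|>r)=r^{-1/2}$ for $r\ge1$. Then $\mathbb P(\max_{j<k}\|H_j\|\le k^{3/2})\le\exp(-k^{1/4})$, so \eqref{eq_powell} fails almost surely by the Borel--Cantelli lemma. Corollary~\ref{c_random} applies with $t=0$, as it does for any common distribution, and gives the bound almost surely.
\end{enumerate}
\end{example}

The quantity $T_\ep$ can be much smaller than $D\ep^{-2}$, and each estimate below can be inserted in Theorem~\ref{thm_main} or Corollary~\ref{c_rates}. Part (i) is in the spirit of Gratton, Sim and Toint \cite{GST}.

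\begin{proposition}\label{p_T}
Suppose Assumptions~\ref{a_problem} and \ref{a_step} hold, and let $\ep\to0$.
\begin{enumerate}
\item For each fixed run, $T_\ep=o(\ep^{-2})$.
\item Suppose $\pi(x)\ge\lambda(F(x)-\Flow)^\alpha$ whenever $F(x)\le F(x_0)$, where $\lambda>0$ and $\alpha\in[1/2,1]$. Then $T_\ep=O(\ep^{1/\alpha-2})$ if $\alpha>1/2$, and $T_\ep=O(\log(1/\ep))$ if $\alpha=1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to bound $\sum_{k<k_\ep}r_k$. Let $e_k:=F(x_k)-\Flow$, which is nonincreasing.

For (i), the $k$th term of $\ep^2\sum_{k<k_\ep}r_k$ is at most $e_k-e_{k+1}$ and tends to zero with $\ep$. The claim follows by dominated convergence.

For (ii), we have $\bar\pi_k\ge\max\{\ep,\lambda e_k^\alpha\}$ for $k<k_\ep$. Therefore
\[
\sum_{k<k_\ep}r_k\le\sum_{k<k_\ep}\int_{e_{k+1}}^{e_k}\frac{dy}{\max\{\ep,\lambda y^\alpha\}^2}\le\int_0^D\frac{dy}{\max\{\ep,\lambda y^\alpha\}^2}.
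\]
Splitting the last integral at $y=(\ep/\lambda)^{1/\alpha}$ gives the result.
\end{proof}

For example, let $h\equiv0$ and $\Flow=\min f$. Then (ii) holds with $\alpha=1$ if $f$ is convex with bounded level sets, and with $\alpha=1/2$ if $f$ is strongly convex.

\subsection{Bounds Indexed by Successful Iterations}

If $H_k$ changes only when $x_k$ does, it is natural to assume that $\|H_k\|\le\beta_{\sigma(k)}$ for some nonnegative sequence $(\beta_i)$. The relevant quantity is then the discounted maximum
\[
\widehat\beta_i:=\max_{0\le j\le i}\gi^{\,j-i}\beta_j.
\]
Let $S_\ep:=|\mathcal S\cap[k_\ep]|$, so that $S_\ep+1$ gradient evaluations are used to reach iteration $k_\ep$.

\begin{theorem}\label{thm_succ}
Suppose Assumptions~\ref{a_problem} and \ref{a_step} hold, $\|H_k\|\le\beta_{\sigma(k)}$ for all $k$, and $0<\ep\le\min\{\pi_0,\Delta_0\}$. Then
\begin{align}
\sum_{i<S_\ep}\frac1{L_\ep+\widehat\beta_i}\le c_1D\ep^{-2}. \label{eq_succ}
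\end{align}
If $\sum_i(1+\widehat\beta_i)^{-1}=\infty$, then $S_\ep$ is finite and
\[
k_\ep\le\frac{S_\ep}{\bar\theta}+\frac1v\log\frac{\Delta_0(L_\ep+\widehat\beta_{S_\ep})}{\gd a\ep}.
\]
\end{theorem}
\begin{proof}
We show by induction that every finite $k\le k_\ep$ satisfies
\begin{align}
\Delta_k\ge\frac{\gd a\ep}{L_\ep+\widehat\beta_{\sigma(k)}}. \label{eq_floor}
\end{align}
The case $k=0$ follows from $\ep\le\Delta_0$. Suppose \eqref{eq_floor} holds for some $k<k_\ep$, and let $i=\sigma(k)$. If $k\notin\mathcal S$, then Lemma~\ref{l_success} gives $\Delta_k>a\ep/(L_\ep+\widehat\beta_i)$, so \eqref{eq_floor} holds for $k+1$. If $k\in\mathcal S$, it holds for $k+1$ because $L_\ep+\widehat\beta_i\le\gi(L_\ep+\widehat\beta_{i+1})$.

By \eqref{eq_floor} and Assumption~\ref{a_step}, a successful iteration $k<k_\ep$ with $\sigma(k)=i$ decreases $F$ by at least $\eta\kappa_p\gd a\ep^2/(L_\ep+\widehat\beta_i)$. Summing gives \eqref{eq_succ}, and so $S_\ep<\infty$ if the series diverges. Finally, \eqref{eq_radius} and \eqref{eq_floor} show that every finite $k\le k_\ep$ with $\sigma(k)=S_\ep$ obeys the stated bound. Hence $k_\ep$ is finite and obeys it too.
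\end{proof}

\section{Matching Lower Bounds}\label{sec_lower}

In this section the parameters $\gi,\gd,\eta,\Delta_0$ are arbitrary but fixed, and $\kappa_p\le1/2$. All examples have $h\equiv0$. Exact subproblem solutions then satisfy Assumption~\ref{a_step}, by the standard Cauchy decrease estimate.

\subsection{Arbitrary Sequences of Bounds}

One family of convex functions serves for every sequence. Given $L\ge1$, $D>0$ and $0<\ep\le\sqrt D$, let $X:=D/(2\ep)$. On $\RR^2$, define
\begin{align}
f(\xi,\zeta):=\int_0^\xi\big(\min\{\ep,L(y-X)_+\}-\ep\big)\,dy+\int_0^\zeta\min\{2\ep,Ly_+\}\,dy,\qquad x_0:=(0,0). \label{eq_hard}
\end{align}
Then $f(x_0)-\inf f=\ep X+\ep^2/(2L)\le D$, so we may take $\Flow=-D$. Moreover,
\begin{align}
\|\nabla f(x)-\nabla f(x')\|\le\min\{L\|x-x'\|,3\ep\}\qquad\text{for all }x,x'\in\RR^2. \label{eq_modulus}
\end{align}

\begin{lemma}\label{l_moves}
Let $x_k=(\xi,0)$ with $\xi\le X$, and let $b\ge0$. Then $\pi_k=\ep$, and each of the following moves satisfies Assumption~\ref{a_step}.
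\begin{enumerate}[label=\textnormal{(\Alph*)}]
\item $H_k=bI$ and $p_k=(\ell,0)$, where $\ell=\min\{\Delta_k,\ep/b\}$ and $\ep/0=\infty$. This move is successful if $\xi+\ell\le X$.
\item $H_k=0$ and $p_k=(\Delta_k,\Delta_k)/\sqrt2$. This move is unsuccessful if $\Delta_k\ge3\ep/L$.
\item $H_k=-bI$ and $p_k=(\Delta_k,0)$. This move is unsuccessful if $\eta b\Delta_k\ge2\ep$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nabla f(x_k)=(-\ep,0)$. The three model decreases are $\ep\ell-b\ell^2/2\ge\ep\ell/2$, $\ep\Delta_k/\sqrt2$ and $\ep\Delta_k+b\Delta_k^2/2$, and each satisfies Assumption~\ref{a_step}.

In (A), the actual decrease is $\ep\ell$, so $\rho_k\ge1$. In (B), let $y=\Delta_k/\sqrt2\ge2\ep/L$. The first integral in \eqref{eq_hard} falls by at most $\ep y$, and the second rises by $2\ep y-2\ep^2/L\ge\ep y$. Hence $\rho_k\le0$. In (C), the actual decrease is at most $\ep\Delta_k\le\eta b\Delta_k^2/2$, so $\rho_k<\eta$.
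\end{proof}

\begin{theorem}\label{thm_lower}
Let $L\ge1$, $D>0$, $0<\ep\le\min\{\sqrt D,\Delta_0/3\}$ and $K\in\NN\cup\{\infty\}$. Consider the problem \eqref{eq_hard}.
\begin{enumerate}
\item Let $(b_k)$ be any nonnegative sequence and $w_k=1/(L+b_k)$. If $\Phi_K^{\bar\theta}(w)\le\frac1{12}D\ep^{-2}$, then there is a run with $0\preceq H_k\preceq b_kI$ for all $k$ and $k_\ep\ge K+1$.
\item Let $(\beta_i)$ be any nonnegative sequence. If $\sum_{i<K}(L+\widehat\beta_i)^{-1}\le\frac\eta{24}D\ep^{-2}$, then there is a run with $\|H_k\|\le\beta_{\sigma(k)}$ for all $k$ and $S_\ep\ge K$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part we schedule moves from Lemma~\ref{l_moves}, computing the radii as if (A) always succeeds and (B) and (C) always fail. We use (B) and (C) only under their stated conditions for failure, and we show that the moves of type (A) have total length at most $X$. By induction, the algorithm then follows the schedule, and all resulting iterates have $\pi_k=\ep$. If the schedule ends, we continue with $H_k=0$ and exact steps.

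(i) Let $J$ be a $\bar\theta$-dense set attaining $\Phi_K^{\bar\theta}(w)$. Split $J\cap[K]$ into $J_1$, where $b_k\ge L$, and $J_2$, where $b_k<L$. At iteration $k<K$, use
\begin{itemize}[nosep]
\item move (A) with $b=b_k$, if $k\in J_1$;
\item move (A) with $b=0$, if $k\notin J_1$ and $\Delta_k<3\ep/L$;
\item move (B) otherwise.
\end{itemize}
Let $E$ be the set of iterations of the second kind. If $n\in E$, then $\Delta_n<\Delta_0$, and \eqref{eq_radius} gives
\[
|J_1\cap[n]|+|E\cap[n]|=\sigma(n)<\bar\theta n\le|J_1\cap[n]|+|J_2\cap[n]|.
\]
Thus $|E\cap[n+1]|\le|J_2|$ for every $n\in E$, and so $|E|\le|J_2|$. We have $1/b_k\le2w_k$ on $J_1$ and $1/L\le2w_k$ on $J_2$. The total length is therefore at most
\[
\sum_{k\in J_1}\frac\ep{b_k}+\frac{3\ep}L|J_2|\le6\ep\,\Phi_K^{\bar\theta}(w)\le X.
\]

(ii) While $i=\sigma(k)<K$, use (A) with $b=0$ if $(L+\beta_i)\Delta_k<6\ep/\eta$. Otherwise use (B) if $\beta_i\le L$, in which case $\Delta_k\ge3\ep/L$, and use (C) with $b=\beta_i$ if $\beta_i>L$, in which case $\eta\beta_i\Delta_k\ge3\ep$. Failures shrink the radius, so for each $i<K$ a move of type (A) eventually occurs. Let $\ell_i$ be its length, which equals the radius at that iteration. Then
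\[
(L+\beta_i)\ell_i\le6\ep/\eta\qquad\text{and}\qquad\ell_i\le\gi^{\,i-j}\ell_j\quad\text{for }j\le i.
\]
It follows that $L\ell_i\le6\ep/\eta$ and $\widehat\beta_i\ell_i\le\max_{j\le i}\beta_j\ell_j\le6\ep/\eta$. Hence
\[
\sum_{i<K}\ell_i\le\frac{12\ep}\eta\sum_{i<K}\frac1{L+\widehat\beta_i}\le X.\qedhere
\]
\end{proof}

To compare this with the upper bounds, fix $M\ge1$ and $\nu\in(0,1]$, and take $L=M^{1/\nu}(3\ep)^{1-1/\nu}$ with $\ep\le1/3$. By \eqref{eq_modulus}, the gradient of \eqref{eq_hard} is $(M,\nu)$-H\"older. The ratio $L_\ep/L=(6/a)^{1/\nu-1}$ is constant, so the weights in the upper and lower bounds agree up to a constant factor. In each H\"older class we conclude the following, where tightness is up to the constant multiplying $D\ep^{-2}$.
\begin{itemize}[nosep]
\item Theorem~\ref{thm_main} is tight for every $(b_k)$ if $\gi\gd\ge1$, because then $\theta=\bar\theta$. By \eqref{eq_monotone}, it is tight for nondecreasing $(b_k)$ with any scaling factors.
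\item Theorem~\ref{thm_succ} is tight for every $(\beta_i)$ with any scaling factors.
\item The orders in \eqref{eq_rates} are attained. Indeed, for $b_k=\mu(1+k^t)\ge\mu(1+k)^t$ we have $\Phi_K^{\bar\theta}(w)\le\min\{K/L,\ \mu^{-1}\sum_{n=1}^Kn^{-t}\}$.
\end{itemize}

The case $K=\infty$ characterizes convergence. We say that a bound on the matrices \emph{guarantees convergence} if $\inf_k\pi_k=0$ for every problem and run satisfying that bound and Assumptions~\ref{a_problem} and \ref{a_step}.

\begin{corollary}\label{c_iff}
Let $(b_k)$ and $(\beta_i)$ be nonnegative sequences.
\begin{enumerate}
\item If $\gi\gd\ge1$, then $\|H_k\|\le b_k$ guarantees convergence if and only if \eqref{eq_new} holds.
\item For any scaling factors, $\|H_k\|\le\beta_{\sigma(k)}$ guarantees convergence if and only if $\sum_i(1+\widehat\beta_i)^{-1}=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency is contained in Theorems~\ref{thm_main} and \ref{thm_succ}. If either condition fails, then the corresponding part of Theorem~\ref{thm_lower} applies with $L=1$, $K=\infty$ and $\ep$ small enough. It gives a run with $k_\ep=\infty$.
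\end{proof}

\subsection{Exact Subproblem Solutions}

Move (B) does not minimize the model. We now show that exact steps do not remove the obstruction, and that it occurs on every problem with a Lipschitz gradient once the bounds $b_k$ are at least twice the Lipschitz constant.

\begin{proposition}\label{p_exact}
Let $f\ge\Flow$ have an $L$-Lipschitz gradient, with $L>0$ and $\nabla f(x_0)\ne0$. Let $b_k\ge2L$ for all $k$, let $J$ be $\bar\theta$-dense, and let $n_1\in\NN$ satisfy $\eta L\Delta_0^2e^{2(u+v)n_1}\ge D$. Then there is a run with $H_k=\pm b_kI$ and exact subproblem solutions such that $x_{k+1}=x_k-\tau_k\nabla f(x_k)$, where $0\le\tau_k\le1/(2L)$ and, for all $K\in\NN$,
\[
\sum_{k<K}\tau_k\le\frac{n_1}{2L}+\sum_{k\in J\cap[K]}\frac1{b_k},\qquad\pi_K\ge\pi_0\exp\Big(-2L\sum_{k<K}\tau_k\Big).
\]
In particular, $\inf_k\pi_k>0$ if $\sum_{k\in J}1/b_k<\infty$.
\end{proposition}
\begin{proof}
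Form $J'$ by adding to $J$ the first $n_1$ indices outside $J$, or all of them if there are fewer. Take $H_k=b_kI$ for $k\in J'$ and $H_k=-b_kI$ otherwise. We show by induction on $k$ that $\pi_k>0$ and $\mathcal S\cap[k]=J'\cap[k]$.

If $k\in J'$, the exact step is $-\tau_k\nabla f(x_k)$ with $\tau_k=\min\{1/b_k,\Delta_k/\pi_k\}$. The model majorizes $f(x_k+\cdot)$, so the step is accepted.

If $k\notin J'$, then all $n_1$ added indices precede $k$, so $\sigma(k)\ge\bar\theta k+n_1$. By \eqref{eq_radius}, the model decrease exceeds $b_k\Delta_k^2/2\ge L\Delta_0^2e^{2(u+v)n_1}\ge D/\eta$. The actual decrease is at most $D$, so the step is rejected, and we set $\tau_k=0$.

In both cases $L\tau_k\le1/2$, and hence $\pi_{k+1}\ge(1-L\tau_k)\pi_k\ge e^{-2L\tau_k}\pi_k>0$. This completes the induction and gives both estimates.
\end{proof}

\begin{remark}
For $\gi\gd\ge1$ and $b_k\ge1$, this also shows that the faster rates from Proposition~\ref{p_T}(ii) are tight when $\alpha\in[1/2,1)$. Let $r=1/(1-\alpha)$, $d=1$, $x_0=1$, $f(0)=\Flow=0$ and $f'(x)=\operatorname{sign}(x)\min\{|x|,1\}^{r-1}/(2r-2)$. The hypothesis of Proposition~\ref{p_T}(ii) holds, and Proposition~\ref{p_exact} applies with $L=1/2$. Given $K$, choose $J$ attaining $\Phi^\theta_K(w)$ for $w_k=1/(1+b_k)$. The iterates are nonincreasing in $(0,1]$ and satisfy $f'(x_{k+1})\ge f'(x_k)/2$. Hence
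\[
\int_{x_K}^1\frac{dx}{f'(x)}\le2\sum_{k<K}\tau_k\le2n_1+4\Phi^\theta_K(w).
\]
If $k_\ep\le K$, the left side is at least of order $\ep^{1/\alpha-2}$ for $\alpha>1/2$, and of order $\log(1/\ep)$ for $\alpha=1/2$.
\end{remark}

Our last result shows that the threshold $\theta$ is optimal for all scaling factors.

\begin{theorem}\label{thm_threshold}
Let $d=1$, $f(x)=x^2/4$ and $x_0=1$. There is a run with exact subproblem solutions such that $\inf_k\pi_k>0$ and
\[
|\{k\in[n]:\|H_k\|>1\}|\le\theta n+O(\log n)\qquad\text{as }n\to\infty.
\]
Consequently, $\theta$ cannot be replaced by a larger number in \eqref{eq_new} or in Corollary~\ref{c_rates}.
\end{theorem}
\begin{proof}
Suppose first that $u\ge v$, so $\theta=\bar\theta$. Let $J$ be the set with $|J\cap[n]|=\lceil\theta n\rceil$ for all $n$. Apply Proposition~\ref{p_exact} with $L=1/2$, taking $b_k=(k+1)^2$ for $k\in J$ and $b_k=1$ otherwise.

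Now suppose $u<v$, so $\theta=1-\bar\theta$. Let $\ell_k:=1/(4(k+1)^2)$. If $\Delta_k\le\ell_k$, take $H_k=1$. The model then majorizes the objective and the iteration succeeds. Otherwise take $H_k=-1/(\eta\Delta_k^2)$. The model decrease is then at least $1/(2\eta)$, while the actual decrease is at most $1/4$, so the iteration fails. The accepted steps have total length at most $\sum_k\ell_k<1/2$, so $\pi_k\ge1/4$ for all $k$. By induction, $\Delta_n\ge\min\{\Delta_0,\gd\ell_n\}$. Thus, by \eqref{eq_radius}, the number of unsuccessful iterations in $[n]$ is
\[
n-\sigma(n)=\theta n+\frac{\log(\Delta_0/\Delta_n)}{u+v}\le\theta n+O(\log n),
\]
and only these iterations can have $\|H_k\|>1$.

In either case, for each $q>\theta$ the run satisfies \eqref{eq_outliers} with $t=0$, $\mu=1$ and some $n_0$. Also, for $\theta'>\theta$, every $\theta'$-dense set contains infinitely many $k$ with $\|H_k\|\le1$. This proves the last claim.
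\end{proof}

The two cases explain the minimum in \eqref{eq_theta}. Large positive curvature produces accepted steps that gain almost nothing but inflate the radius. Large negative curvature produces rejections that collapse it. The tolerated fraction is greatest, and equals $1/2$, exactly when $\gi\gd=1$.

\section{Conclusion and Future Work}

When $\gi\gd\ge1$, the worst-case complexity of the nonsmooth trust-region method is determined by the least total weight $\sum_{k\in J}(L_\ep+b_k)^{-1}$ of a $\theta$-dense set of iterations. For bounds indexed by successful iterations it is determined by a discounted maximum, whatever the scaling factors. These results recover the rates of \cite{DPR} under weaker assumptions and with a better dependence on the smoothness constant, and they replace \eqref{eq_powell} by necessary and sufficient conditions.

We leave open an equally explicit characterization for nonmonotone $(b_k)$ when $\gi\gd<1$. Radius updates based on the step length $\|p_k\|$ are also not covered, since one large matrix can then change the radius by an unbounded factor.

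\begin{thebibliography}{DHKO26}
\small

\bibitem[BK23]{BK}
R.~J. Baraldi and D.~P. Kouri.
A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations.
\emph{Math. Program.}, 201:559--598, 2023.

\bibitem[CGT17]{CGT17}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using H\"older continuous gradients.
\emph{Optim. Methods Softw.}, 32:1273--1298, 2017.

\bibitem[CS18]{CS}
C.~Cartis and K.~Scheinberg.
Global convergence rate analysis of unconstrained optimization methods based on probabilistic models.
\emph{Math. Program.}, 169:337--375, 2018.

\bibitem[DHKO26]{DHKO}
Y.~Diouane, M.~L. Habiboullah, A.~Khouna, and D.~Orban.
Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness.
arXiv:2609.33238, 2026.

\bibitem[DHO24]{DHO}
Y.~Diouane, M.~L. Habiboullah, and D.~Orban.
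Complexity of trust-region methods in the presence of unbounded Hessian approximations.
Cahier du GERAD G-2024-43, 2024, and later revisions.

\bibitem[DPR25]{DPR}
M.~N. Dao, H.~M. Phan, and L.~Roberts.
Projected proximal gradient trust-region algorithm for nonsmooth optimization.
arXiv:2501.04889, 2025.

\bibitem[GRVZ18]{GRVZ}
S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang.
Complexity and global rates of trust-region methods based on probabilistic models.
\emph{IMA J. Numer. Anal.}, 38:1579--1597, 2018.

\bibitem[GST24]{GST}
S.~Gratton, C.-K. Sim, and Ph.~L. Toint.
Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$.
Preprint, 2024.

\bibitem[GYY15]{GYY}
G.~N. Grapiglia, J.~Yuan, and Y.~Yuan.
On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization.
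\emph{Math. Program.}, 152:491--520, 2015.

\bibitem[LO23]{LO}
G.~Leconte and D.~Orban.
Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization.
arXiv:2312.15151, 2023.

\bibitem[Nes15]{Nes15}
Yu.~Nesterov.
Universal gradient methods for convex optimization problems.
\emph{Math. Program.}, 152:381--404, 2015.

\bibitem[Pow84]{Pow84}
M.~J.~D. Powell.
On the global convergence of trust region algorithms for unconstrained minimization.
\emph{Math. Program.}, 29:297--303, 1984.

\bibitem[RB26]{RB}
J.~Rieussec and F.~Bastin.
Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity.
arXiv:2606.30202, 2026.

\bibitem[Toi88]{Toi88}
Ph.~L. Toint.
Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space.
\emph{IMA J. Numer. Anal.}, 8:231--252, 1988.

\end{thebibliography}

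\end{document}
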